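\documentclass[10pt,twocolumn]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\D}{\Delta}
\newcommand{\G}{\Gamma}
\newcommand{\vp}{\varphi}
\newcommand{\K}[1]{\mathbf{K}_{#1}}
\newcommand{\Dk}{\mathbf{D}}
\newcommand{\Ck}{\mathbf{C}}
\newcommand{\R}[1]{\mathrel{\mathcal{R}_{#1}}}
\newcommand{\cl}[1]{\mathsf{cl}(#1)}
\newcommand{\ecl}[1]{\mathsf{ecl}(#1)}
\newcommand{\st}[1]{\mathbf{states}(#1)}
\newcommand{\T}{\mathcal{T}^{\theta}}
\newcommand{\Rule}[1]{\textbf{(#1)}}
\newcommand{\maelcd}{\textbf{MAEL}(CD)}
\newcommand{\Exp}{\textbf{ExpTime}}

\begin{document}

\title{A short correctness proof for a repaired tableau procedure for
  the multi-agent epistemic logic with common and distributed
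  knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof that satisfiability in \maelcd, the
  $\mathbf{S5}$ logic of $k \geq 2$ agents with common and distributed
  knowledge of the whole group, is decided in exponential time by an
  incremental tableau procedure. With the lower bound of Halpern and
  Moses, this yields \Exp-completeness. The procedure is that of
  Goranko and Shkatov with one rule repaired; two examples show that,
  as printed, it errs in both directions. The proof reads a model
  directly off the final tableau, by pairing each state with one
  residue modulo an integer. No trees are unravelled or stitched
  together. For a formula of length $n$, the procedure takes time
  $k^{O(1)}2^{O(n)}$, and the model has $2^{O(n)}$ worlds.
\end{abstract}

\section{Introduction}

Multi-agent epistemic logics are a standard tool for reasoning about
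distributed systems~\cite{FHMV95}. Their two main notions of group
knowledge complicate satisfiability testing in different ways. Common
knowledge refers to paths of unbounded length. Distributed knowledge
refers to an intersection of relations, which modal formulae cannot
define.

The logic \maelcd\ has both operators, each for the set of all agents.
It was shown decidable in~\cite{vdHM97}. The main theorem of Goranko
and Shkatov~\cite{GS08} is that an incremental tableau procedure
decides it in exponential time, so that it is \Exp-complete. Their
completeness proof takes four steps. Tree components are extracted
from the tableau. They are stitched together according to a queue of
eventualities. The relations of the result are closed to give a
pseudo-model. Finally, the pseudo-model is unravelled, as
in~\cite{FHV92}, to make the relation for distributed knowledge an
intersection. The revised and more general treatment in~\cite{AGS13}
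also passes through pseudo-models and unravelling. The simplified
completeness proofs for axiom systems in~\cite{WA20} build the tree of
paths in one step.

We prove the theorem of~\cite{GS08}, for at least two agents as
assumed there, without trees. The proof rests on two observations.

\begin{enumerate}
\item An arrow of the tableau does not change what the relevant agent
  knows (Lemma~\ref{lm:views}). The final tableau therefore already
  carries the required equivalence relations, and nothing has to be
  extracted, scheduled or closed.
\item One residue per world is enough to make the relation for
  distributed knowledge an intersection (Lemma~\ref{lm:model}). This
  replaces unravelling, and the model obtained is finite, at most
  quadratic in the size of the tableau.
\end{enumerate}

The rule of~\cite{GS08} that creates states has to be repaired, since
with that rule taken literally the theorem is false
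(Examples~\ref{ex:open} and~\ref{ex:closed}). We let its case
distinctions range over the closure rather than over subformulae, and
we drop its minimality requirement. Both repairs have counterparts
in~\cite{AGS13}. The only result we use without proof is the lower
bound of~\cite{HM92}, on which~\cite{GS08} relies as well.

Several ingredients are not new. Elimination of states goes back to
Pratt~\cite{Pratt79}, and our soundness argument is essentially the
one in~\cite{GS08}. Relating sets of formulae that agree on an agent's
knowledge is standard for $\mathbf{S5}$~\cite{HM92}; it is combined
with analytic cut for distributed knowledge in~\cite{MLS26}. Analytic
cut also underlies the optimal procedure of~\cite{RZ22} for common
knowledge alone. Lemma~\ref{lm:model} belongs to the family of
\emph{copying} constructions for intersection~\cite{Vak91}. Its
closest relative known to us is the construction in~\cite{BDL26},
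which handles all coalitions by pairing worlds with auxiliary
functions; see also~\cite{Zol25} for another short treatment of
intersection. The arithmetic we use instead is that of the one-time
pad.

\section{Syntax and semantics of \maelcd}

\subsection{Syntax}

Throughout, $\Sigma$ is a finite set of $k \geq 2$ agents. Formulae
are given by
\[
  \vp ::= p \mid \neg\vp \mid (\vp\wedge\vp) \mid \K{a}\vp \mid
  \Dk\vp \mid \Ck\vp ,
\]
where $p$ is an atom and $a\in\Sigma$. We also write $\Box_a$,
$\Box_D$, $\Box_C$ for $\K{a}$, $\Dk$, $\Ck$. The formulae $\K{a}\vp$
and $\Dk\vp$ are called \emph{simple boxes}, and the formulae
$\neg\Ck\vp$ \emph{eventualities}. A set of formulae has a
\emph{clash} if it contains a formula together with its negation.

\subsection{Semantics}

A \emph{model} consists of a non-empty set of worlds, an equivalence
relation $\mathcal{R}_a$ on it for each $a\in\Sigma$, and a set of true
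atoms for each world. Let
$\mathcal{R}_D=\bigcap_{a}\mathcal{R}_a$, and let $\mathcal{R}_C$ be
the transitive closure of $\bigcup_a\mathcal{R}_a$. The Boolean
connectives are read as usual. For $i\in\Sigma\cup\{D,C\}$, the
formula $\Box_i\vp$ is true at $s$ if $\vp$ is true at every $t$ with
$s\R{i}t$. A set of formulae is true at $s$ if all its members are,
and \emph{satisfiable} if it is true at a world of some model.

All these relations are equivalences, and
$\mathcal{R}_D\subseteq\mathcal{R}_a\subseteq\mathcal{R}_C$. The truth
value of $\Box_i\vp$ is constant on each $\mathcal{R}_i$-class.

\section{Hintikka structures}

We first say what a family of sets of formulae must satisfy in order
to yield a model.

\begin{definition}
  Let $S$ be a finite non-empty family of sets of formulae, with
  equivalence relations $\sim_a$ ($a\in\Sigma$) and $\sim_D$ such that
  ${\sim_D}\subseteq{\sim_a}$ for all $a$. Let $\sim_C$ be the
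  transitive closure of $\bigcup_a{\sim_a}$. We call $S$ a
  \emph{Hintikka structure} if the following hold for all $\D\in S$
  and $i\in\Sigma\cup\{D,C\}$.
  \begin{description}
  \item[H1] $\D$ has no clash. If $\neg\neg\vp\in\D$, then
    $\vp\in\D$. If $\vp\wedge\psi\in\D$, then $\vp,\psi\in\D$. If
    $\neg(\vp\wedge\psi)\in\D$, then $\neg\vp\in\D$ or
    $\neg\psi\in\D$.
  \item[H2] If $\Box_i\vp\in\D$, then $\vp\in\D'$ for all
    $\D'\sim_i\D$.
  \item[H3] If $\neg\Box_i\vp\in\D$, then $\neg\vp\in\D'$ for some
    $\D'\sim_i\D$.
  \end{description}
\end{definition}

The obstacle to using $S$ itself as a model is that $\sim_D$ may be
smaller than $\bigcap_a{\sim_a}$. To remove it, we number the
$\sim_D$-classes and split the number $d$ of the current class between
the agents. One agent is shown an arbitrary residue $x$, and the
others are shown $x+d$. No agent alone learns anything about $d$, but
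together they determine it.

\begin{lemma}\label{lm:model}
  Every member of a Hintikka structure $S$ is satisfiable in a model
  with at most $|S|^2$ worlds.
\end{lemma}

\begin{proof}
  Number the $\sim_D$-classes by the elements of $\mathbb{Z}_m$, where
  $m\leq|S|$, and let $d(\D)$ be the number of the class of $\D$. The
  worlds are the pairs $(\D,x)\in S\times\mathbb{Z}_m$, and the atoms
  true at $(\D,x)$ are those in $\D$. Fix an agent $b$, and put
  \[
    v_b(\D,x)=x,\qquad v_a(\D,x)=x+d(\D)\quad(a\neq b).
  \]
  For each $a\in\Sigma$, let $(\D,x)\R{a}(\D',x')$ if
  \[
    \D\sim_a\D' \quad\text{and}\quad v_a(\D,x)=v_a(\D',x').
  \]
  These are equivalence relations. Since $k\geq2$, all the $v_a$ agree
  on two worlds exactly when $x=x'$ and $d(\D)=d(\D')$. As
  ${\sim_D}\subseteq{\sim_a}$, it follows that $(\D,x)\R{D}(\D',x')$
  iff $x=x'$ and $\D\sim_D\D'$.

  For every world $(\D,x)$ and $i\in\Sigma\cup\{D,C\}$ we now have
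  \begin{equation}\label{eq:lift}
    \D\sim_i\D' \iff \exists x'\ (\D,x)\R{i}(\D',x').
  \end{equation}
  For $i=D$ this has just been shown. For an agent $a$ it holds
  because $v_a(\D,x)=v_a(\D',x')$ can always be solved for $x'$. For
  $i=C$, apply the case of agents to each step of a path.

  We show by induction on $\chi$ that $\chi$ is true at $(\D,x)$ if
  $\chi\in\D$, and false there if $\neg\chi\in\D$. Atoms, negations
  and conjunctions are handled by (H1). If $\Box_i\vp\in\D$ and
  $(\D,x)\R{i}(\D',x')$, then $\vp\in\D'$ by \eqref{eq:lift} and (H2),
  so $\vp$ is true at $(\D',x')$. If $\neg\Box_i\vp\in\D$, then (H3)
  and \eqref{eq:lift} give a world $(\D',x')$ with
  $(\D,x)\R{i}(\D',x')$ and $\neg\vp\in\D'$, and $\vp$ is false at
  that world.
\end{proof}

\section{Tableau procedure for \maelcd}
\label{sec:procedure}

Given a formula $\theta$, the procedure grows a graph whose nodes are
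sets of formulae of two kinds, \emph{prestates} and \emph{states}. It
then removes the prestates, and finally the states that lack
witnesses. We keep the rule names of~\cite{GS08}.

\subsection{Construction phase}

\begin{definition}\label{def:closure}
  The \emph{closure} $\cl{\G}$ of a set $\G$ is its least superset
  that is closed under subformulae, contains $\Dk\vp$ along with
  $\K{a}\vp$, and contains $\K{a}(\vp\wedge\Ck\vp)$ for all $a$ along
  with $\Ck\vp$. The \emph{extended closure} $\ecl{\G}$ consists of
  the members of $\cl{\G}$ and their negations.
\end{definition}

The \emph{view} $\D|_a$ of an agent $a$ is the set of formulae of the
forms $\K{a}\psi$ and $\neg\K{a}\psi$ in $\D$. The view $\D|_D$ is the
set of all simple boxes and negated simple boxes in $\D$.

We start with the prestate $\{\theta\}$ and apply the following rules
to each new node. A state or prestate that already exists is reused.

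\medskip\noindent
\Rule{SR} Extend a prestate $\G$ in all possible ways as follows.
First, for every simple box $\beta\in\cl{\G}$, add either $\beta$ or
$\neg\beta$; this step is the \emph{cut}. Then apply the matching line
below, if there is one, exactly once to each formula that is present
or is added later.
\[
  \begin{array}{l@{\qquad}l}
    \text{formula} & \text{add}\\ \hline
    \neg\neg\vp & \vp\\
    \vp\wedge\psi & \vp \text{ and } \psi\\
    \neg(\vp\wedge\psi) & \neg\vp \text{ or } \neg\psi\\
    \K{a}\vp & \Dk\vp\\
    \Dk\vp & \vp\\
    \Ck\vp & \K{a}(\vp\wedge\Ck\vp) \text{ for all } a
  \end{array}
\]
Both choices in the third line are tried, even if one of the two
formulae is already present. The outcomes without a clash are states,
and they form the set $\st{\G}$. Draw an arrow from $\G$ to each of
them.

\medskip\noindent
\Rule{KR}, \Rule{DR} For a state $\D$ and each
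$\chi=\neg\Box_i\vp\in\D$ with $i\in\Sigma\cup\{D\}$, draw an arrow
marked $\chi$ from $\D$ to the prestate $\D|_i\cup\{\neg\vp\}$.

\medskip
Discarding the outcomes with a clash at once does the work of rule
\Rule{E1} of~\cite{GS08}.

\subsection{Termination of construction phase}
\label{sec:termination}

The closure of $\{\theta\}$ consists of the subformulae of $\theta$,
the formula $\Dk\vp$ for each subformula $\K{a}\vp$, and the formulae
$\vp\wedge\Ck\vp$, $\Dk(\vp\wedge\Ck\vp)$ and $\K{a}(\vp\wedge\Ck\vp)$,
$a\in\Sigma$, for each subformula $\Ck\vp$. It is finite, so the
construction terminates by the next lemma.

\begin{lemma}\label{lm:closure}
  Every node reachable from a prestate $\G$ is a subset of $\ecl{\G}$.
\end{lemma}

\begin{proof}
  Neither a line of the table nor the passage from $\neg\Box_i\vp$ to
  $\neg\vp$ leads out of $\ecl{\G}$. Nor does the cut at a prestate
  $\G'\subseteq\ecl{\G}$. Indeed, $\ecl{\G}$ is closed under the three
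  operations of Definition~\ref{def:closure}, so it includes
  $\cl{\G'}$, and its simple boxes lie in $\cl{\G}$.
\end{proof}

\subsection{Prestate elimination phase}

\noindent
\Rule{PR} Replace each arrow $\D\xrightarrow{\chi}\G$ by the arrows
$\D\xrightarrow{\chi}\D'$ for $\D'\in\st{\G}$, and delete all
prestates.

\subsection{State elimination phase}

The following rules are applied, in any order, for as long as
possible. They refer to the graph of the states not yet removed.

\medskip\noindent
\Rule{E2} Remove $\D$ if it contains a negated simple box $\chi$ and
there is no arrow $\D\xrightarrow{\chi}\D'$.

\medskip\noindent
\Rule{E3} Remove $\D$ if it contains an eventuality $\neg\Ck\vp$ and
no path, possibly of length $0$, leads from $\D$ to a state containing
$\neg\vp$.

\medskip
What remains is the \emph{final tableau} $\T$. It is \emph{open} if
one of its states contains $\theta$, and \emph{closed} otherwise.

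The two examples below explain the repair of \Rule{SR}; the proofs do
not depend on them. In~\cite{GS08}, $\st{\G}$ consists of the
\emph{minimal} supersets of $\G$ that are closed under the table,
contain some $\neg\K{a}(\vp\wedge\Ck\vp)$ along with $\neg\Ck\vp$, and
contain $\beta$ or $\neg\beta$ for each simple box $\beta$ that is a
\emph{subformula} of a member. (Our cut subsumes the last two
conditions.) Both examples use that version of the rule.

\begin{example}\label{ex:open}
  The formula $\theta=\neg p\wedge\neg\K{a}\neg\Ck p$ is
  unsatisfiable, as $\mathcal{R}_a$ is symmetric. The first state is
  $\{\theta,\neg p,\neg\K{a}\neg\Ck p\}$. Its only successor consists
  of $\neg\K{a}\neg\Ck p$, $\neg\neg\Ck p$, $\Ck p$, all
  $\K{b}(p\wedge\Ck p)$, $\Dk(p\wedge\Ck p)$, $p\wedge\Ck p$ and $p$,
  and is its own only successor. Neither state has a clash or an
  eventuality, so the tableau is open. A cut on subformulae is thus
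  too weak.
\end{example}

\begin{example}\label{ex:closed}
  The formula $\theta=\Ck\neg\Ck p$ holds in a one-world model where
  $p$ is false. By induction along the construction, every prestate
  contains $\theta$ or some $\K{a}(\neg\Ck p\wedge\theta)$, and every
  state contains $\theta$ and $\neg\Ck p$. No prestate contains
  $\neg p$, as no simple box in the closure has argument $p$. The only
  formula that could call for $\neg p$ in a state is
  $\neg(p\wedge\Ck p)$, and $\neg\Ck p$ already serves it. By
  minimality, no state contains $\neg p$, so \Rule{E3} closes the
  tableau. Minimality is thus too strong.
\end{example}

\section{Soundness and completeness}

\subsection{Soundness}

As in~\cite{GS08}, soundness means that satisfiable formulae have open
tableaux. We let a model make the choices in \Rule{SR}.

\begin{lemma}\label{lm:follow}
  Let $s$ and $t$ be worlds of a model.
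  \begin{enumerate}
  \item If a prestate $\G$ is true at $t$, then so is some
    $\D'\in\st{\G}$.
  \item Let a state $\D$ be true at $s$ and contain a negated simple
    box $\chi=\neg\Box_i\vp$. If $s\R{i}t$ and $\vp$ is false at $t$,
    then \Rule{PR} creates an arrow $\D\xrightarrow{\chi}\D'$ with
    $\D'$ true at $t$. If $\vp$ is a conjunction and $\psi$ is one of
    its two conjuncts that is false at $t$, we can also require
    $\neg\psi\in\D'$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (1) In the cut and in the third line of the table, choose formulae
  true at $t$. The other lines preserve truth. The outcome is true at
  $t$, so it has no clash.

  (2) The formulae in $\D|_i$ have constant truth values on
  $\mathcal{R}_i$-classes, so $\D|_i\cup\{\neg\vp\}$ is true at $t$.
  Expand this prestate as in (1). For the last claim, choose
  $\neg\psi$ when treating $\neg\vp$.
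\end{proof}

\begin{theorem}[Soundness]\label{thr:sound}
  If $\theta$ is satisfiable, then $\T$ is open.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lm:follow}(1), some satisfiable state contains
  $\theta$. So it suffices to show that no satisfiable state is
  removed. Suppose that $\D$, true at a world $s$, is the first one to
  be removed. By Lemma~\ref{lm:follow}(2), $\D$ has a satisfiable
  successor for each of its negated simple boxes, so the rule used is
  not \Rule{E2}.

  Let $\neg\Ck\vp\in\D$. Take a path
  $s=s_0\R{a_1}s_1\R{a_2}\cdots\R{a_r}s_r$ with $r\geq1$ and $\vp$
  false at $s_r$. Then $\Ck\vp$ is false at every $s_j$. We find a
  path of states $\D=\D_0,\dots,\D_r$, with $\D_j$ true at $s_j$, such
  that $\neg\Ck\vp\in\D_j$ for $j<r$ and $\neg\vp\in\D_r$.

  Suppose that $\D_{j-1}\in\st{\G}$ has been found. By
  Lemma~\ref{lm:closure}, $\cl{\G}$ contains $\Ck\vp$, and hence
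  $\beta=\K{a_j}(\vp\wedge\Ck\vp)$. As $\beta$ is false at $s_{j-1}$,
  the cut has put $\neg\beta$ into $\D_{j-1}$. Now
  Lemma~\ref{lm:follow}(2) gives $\D_j$, with $\psi=\Ck\vp$ if $j<r$
  and $\psi=\vp$ if $j=r$.

  All the $\D_j$ are satisfiable, and hence still present. So the rule
  used is not \Rule{E3} either, a contradiction.
\end{proof}

\subsection{Completeness}

We show that the final tableau, as it stands, is a Hintikka structure.

\begin{lemma}\label{lm:views}
  If $\D\xrightarrow{\neg\Box_i\vp}\D'$ for states $\D$ and $\D'$,
  then $\neg\vp\in\D'$ and $\D|_i=\D'|_i$.
\end{lemma}

\begin{proof}
  By construction, $\D|_i\cup\{\neg\vp\}\subseteq\D'$. Conversely, let
  $\lambda\in\D'|_i$ be the simple box $\beta$ or its negation, and
  let $\D\in\st{\G}$. Since $\D'$ is reachable from $\G$,
  Lemma~\ref{lm:closure} gives $\beta\in\cl{\G}$. By the cut, $\D$
  contains $\beta$ or $\neg\beta$. That formula lies in
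  $\D|_i\subseteq\D'$, and as $\D'$ has no clash, it is $\lambda$.
\end{proof}

\begin{theorem}[Completeness]\label{thr:complete}
  If $\T$ is open and $S$ is its set of states, then $\theta$ is
  satisfiable in a model with at most $|S|^2$ worlds.
\end{theorem}

\begin{proof}
  For $i\in\Sigma\cup\{D\}$, let $\D\sim_i\D'$ mean $\D|_i=\D'|_i$.
  These are equivalence relations on $S$, and
  ${\sim_D}\subseteq{\sim_a}$. By Lemma~\ref{lm:model}, it suffices to
  check (H1)--(H3). Condition (H1) holds by \Rule{SR}.

  (H2) If a simple box $\Box_i\vp$ is in $\D$ and $\D\sim_i\D'$, then
  it is in $\D'$, and so $\vp\in\D'$ by \Rule{SR}. If $\Ck\vp\in\D$
  and $\D\sim_a\D'$, apply this to $\K{a}(\vp\wedge\Ck\vp)\in\D$ to
  get $\vp,\Ck\vp\in\D'$. Repeating this along a path settles the case
  $i=C$.

  (H3) By Lemma~\ref{lm:views}, an arrow marked $\neg\Box_i\vp$ leads
  to a $\sim_i$-related state containing $\neg\vp$. In particular,
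  every path of arrows stays in one $\sim_C$-class. So (H3) holds for
  simple boxes because \Rule{E2} no longer applies, and for $\Ck$
  because \Rule{E3} no longer applies.
\end{proof}

\section{Complexity of the procedure}

For the lower bound we quote Halpern and Moses~\cite{HM92}: for every
$k\geq2$, satisfiability of $\Dk$-free formulae in the models defined
above (the logic $\mathbf{S5}^C_k$) is \Exp-hard.

\begin{theorem}
  For $k\geq2$ agents, the procedure of Section~\ref{sec:procedure}
  decides the satisfiability of a formula $\theta$ of length $n$ in
  deterministic time $k^{O(1)}2^{O(n)}$. If $\theta$ is satisfiable,
  it has a model with $2^{O(n)}$ worlds. Satisfiability in \maelcd\ is
  \Exp-complete.
\end{theorem}

\begin{proof}
  The answer is correct by Theorems~\ref{thr:sound}
  and~\ref{thr:complete}. All nodes are subsets of $\ecl{\{\theta\}}$,
  which has $O(kn)$ members by Section~\ref{sec:termination}.

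  To keep $k$ out of the exponent, call the $k$ formulae
  $\K{a}(\vp\wedge\Ck\vp)$ with a given $\vp$ a \emph{block}. A
  closure or a state that contains one member of a block contains
  $\Ck\vp$, and hence the whole block. So only cuts that give all
  members of a block the same sign need be tried, and a block can be
  counted as one formula. Then there are $O(n)$ formulae and
  $2^{O(n)}$ states. Each state creates $O(kn)$ prestates, and each
  expansion of a prestate involves $O(n)$ binary choices. The graph is
  therefore built in time $k^{O(1)}2^{O(n)}$.

  Finding a state to remove takes at most one graph search for each
  state and formula, and no state is removed twice. So elimination
  obeys a bound of the same form. The size of the model comes from
  Theorem~\ref{thr:complete}, and hardness from~\cite{HM92}.
\end{proof}

\begin{remark}
  If only membership in \Exp\ is wanted, Lemma~\ref{lm:model} gives it
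  without tableaux or closures, by elimination as in~\cite{Pratt79}.
  Call $\D$ a \emph{type} if it consists of one of $\psi$, $\neg\psi$
  for each subformula $\psi$ of $\theta$, satisfies (H1), and contains
  $\vp$ along with any $\Box_i\vp$. There are at most $2^n$ types. Let
  $\sim_a$ be agreement on formulae of the forms $\K{a}\vp$ and
  $\Ck\vp$, and let $\sim_D$ be agreement on all formulae $\Box_i\vp$.
  Every family of types then satisfies (H1) and (H2). Starting from
  all types, repeatedly delete one that violates (H3) in the current
  family. The types of the worlds of a model are never deleted, since
  $\mathcal{R}_a$- and $\mathcal{R}_D$-related worlds have $\sim_a$-
  and $\sim_D$-related types, respectively. By Lemma~\ref{lm:model},
  $\theta$ is thus satisfiable iff it lies in a surviving type. Unlike
  the tableau, this algorithm always generates all types.
\end{remark}

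\section{Concluding remarks}

Once its expansion rule is repaired, the procedure of~\cite{GS08} can
be proved correct by following a model in one direction and by one
product with $\mathbb{Z}_m$ in the other. The product uses the fact
that the language has a single operator of distributed knowledge. With
an operator for every coalition, as in~\cite{AGS13}, several
intersections have to be controlled at once, and
Lemma~\ref{lm:model} does not cover that case.

\begin{thebibliography}{99}\small

\bibitem{AGS13} M.~Ajspur, V.~Goranko, and D.~Shkatov. Tableau-based
  decision procedure for the multiagent epistemic logic with all
  coalitional operators for common and distributed knowledge.
  \emph{Logic Journal of the IGPL}, 21(3), 2013. arXiv:1201.5346.

\bibitem{BDL26} P.~Balbiani, H.~van Ditmarsch, and C.~Lerouvillois.
  Resolving asynchronous distributed knowledge. arXiv:2606.31855,
  2026.

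\bibitem{FHMV95} R.~Fagin, J.~Y. Halpern, Y.~Moses, and M.~Y. Vardi.
  \emph{Reasoning about Knowledge}. MIT Press, 1995.

\bibitem{FHV92} R.~Fagin, J.~Y. Halpern, and M.~Y. Vardi. What can
  machines know? On the properties of knowledge in distributed
  systems. \emph{Journal of the ACM}, 39(2):328--376, 1992.

\bibitem{GS08} V.~Goranko and D.~Shkatov. Tableau-based decision
  procedure for the multi-agent epistemic logic with operators of
  common and distributed knowledge. In \emph{Proc.\ SEFM 2008}, pages
  237--246. arXiv:0808.4133.

\bibitem{HM92} J.~Y. Halpern and Y.~Moses. A guide to completeness and
  complexity for modal logics of knowledge and belief.
  \emph{Artificial Intelligence}, 54(3):319--379, 1992.

\bibitem{vdHM97} W.~van der Hoek and J.-J.~Ch. Meyer. A complete
  epistemic logic for multiple agents: combining distributed and
  common knowledge. In \emph{Epistemic Logic and the Theory of Games
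    and Decisions}, pages 35--68. Kluwer, 1997.

\bibitem{MLS26} R.~Murai, S.~Liu, and K.~Sano. Analytic cut in
  epistemic logics with distributed knowledge. In \emph{Advances in
    Modal Logic 2026}, EPTCS 447, pages 636--654. arXiv:2606.31886.

\bibitem{Pratt79} V.~R. Pratt. Models of program logics. In
  \emph{Proc.\ FOCS 1979}, pages 115--122.

\bibitem{RZ22} J.~Rooduijn and L.~Zenger. An analytic proof system for
  common knowledge logic over S5. In \emph{Advances in Modal Logic},
  volume~14, 2022.

\bibitem{Vak91} D.~Vakarelov. Modal logics for knowledge
  representation systems. \emph{Theoretical Computer Science},
  90:433--456, 1991.

\bibitem{WA20} Y.~N. W\'ang and T.~{\AA}gotnes. Simpler completeness
  proofs for modal logics with intersection. arXiv:2004.02120, 2020.

\bibitem{Zol25} E.~E. Zolin. Modal logics with the intersection
  modality. \emph{Doklady RAN. Matematika, Informatika, Protsessy
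    Upravleniya}, 521:107--123, 2025.

\end{thebibliography}

\end{document}
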